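# Filtrations Determined by Nested Risk Functions

Claude

*Autonomous unpublished manuscript*

A composition of conditional risk mappings along a filtration is a single risk function. We ask through which other sigma algebras this function can be factored. For a lower-semicontinuous convex risk function of bounded outcomes on a separable probability space, with a dual measure equivalent to the reference measure, we prove that these sigma algebras form a complete lattice. We also characterize when two given sigma algebras both belong to the lattice: wherever they are not nested, an explicitly described part of the risk function must be linear, entropic, or a penalized maximum. Consequently, nested mean–semideviation functions, and nested mean–CV@R functions with sufficiently small branch probabilities, factor only through the sigma algebras of stopping times.

*Key words:* risk; conditional risk mapping; time consistency; filtration; relative entropy; multistage stochastic programming

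*MSC2020 subject classification:* Primary: 91G70, 90C15; secondary: 60A10, 90C39

**1. Introduction.** In the approach of Ruszczyński and Shapiro [20], risk in a multistage problem is measured by a composition
$$\rho=\rho_{2|1}\circ\rho_{3|2}\circ\cdots\circ\rho_{T|T-1}\tag{1.1}$$
of conditional risk mappings along a filtration $\mathcal F_1\subset\dots\subset\mathcal F_T$. This form leads to dynamic programming equations. For a given filtration, the functions of form (1.1) are well understood; see Epstein and Schneider [13], Artzner et al. [2], Cheridito et al. [6], and Föllmer and Penner [14].

Our question goes in the opposite direction. Once the composition has been carried out, $\rho$ is just a real-valued function of the total cost. Does it remember the filtration? The expectation does not, because it can be conditioned on anything. Let us call a sigma algebra $\mathcal G$ *admissible* if $\rho=\rho\circ\rho_{\mathcal G}$ for some conditional risk mapping $\rho_{\mathcal G}$ with $\mathcal G$-measurable values. The filtrations along which $\rho$ has a nested form are the finite chains of admissible sigma algebras. Thus we are asking for all the information structures under which a given objective has the form required by these dynamic programming equations.

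We work with bounded outcomes on a separable probability space. The function $\rho$ is convex and lower semicontinuous, and its conjugate is finite at some measure equivalent to the reference measure. In this setting we obtain three results.

First, arbitrary intersections and joins of admissible sigma algebras are admissible (Theorem 4.1).

Second, with any two sigma algebras $\mathcal G$ and $\mathcal H$ we associate a sigma algebra $\mathcal J$ between $\mathcal G\cap\mathcal H$ and $\mathcal G\vee\mathcal H$, which records where they fail to be nested. Both $\mathcal G$ and $\mathcal H$ are admissible if and only if $\mathcal G\cap\mathcal H$, $\mathcal J$, and $\mathcal G\vee\mathcal H$ are admissible and the step from $\mathcal J$ to $\mathcal G\cap\mathcal H$ is entropic (Theorem 5.1). Here the entropic family includes its two limits, the expectation and the penalized maximum.

Third, if the mappings in (1.1) cannot be split further and are nowhere entropic, then the admissible sigma algebras are exactly the $\mathcal F_\tau$, with $\tau$ a stopping time (Theorem 6.1). This applies to the mean–semideviation mappings of [20] on every filtration, and to its mean–CV@R mappings when the branch probabilities are small enough. Such a risk function determines its filtration up to a change of time.

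The prototype of the second result is the theorem of Gorman [15], by which overlapping separable groups of finitely many strictly essential variables force additivity. Mongin and Pivato [18] treat the rows and columns of a finite array, Hu and Li [16] treat mutually independent variables under a sublinear expectation, and Ellis [12] treats finite games. The closest result for risk functions is Cohen [7, Lemma 2.1], which concerns a coherent function and two sigma algebras generated by one event each. The main theorems of Cohen [7] and Berton et al. [4] assume consistency with all filtrations or all sigma algebras. Kupper and Schachermayer [17], Shapiro [21], and Delbaen [10] obtain rigidity from law invariance or comonotonicity. A relative of our first result, for events satisfying the sure-thing principle, is given by Denti and Pomatto [11].

Our first two results concern arbitrary sigma algebras. They need no product structure, independence, law invariance, positive homogeneity, or strict monotonicity. Arguments based on overlapping atoms are then unavailable, because all atoms may be null sets. Instead we smooth $\rho$ without changing its admissible sigma algebras, and study the operators that commute with the second derivative of the smoothed function.

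Admissible sigma algebras are defined in §2, and the smoothing is constructed in §3. In §4 we prove the lattice property, and in §5 the theorem on pairs. Section 6 deals with compositions, and §7 with examples.

**2. Admissible sigma algebras.** Let $(\Omega,\mathcal F,P)$ be a *separable* probability space, i.e., $\mathcal F$ is generated by countably many sets and the null sets. All sigma algebras below are contained in $\mathcal F$ and contain the null sets. Relations between sets or functions are understood almost surely. We put $\mathcal X(\mathcal G):=\mathcal L_\infty(\Omega,\mathcal G,P)$ and $\mathcal X:=\mathcal X(\mathcal F)$, with norm $\|\cdot\|$.

We say that $\mathcal G\subset\mathcal H$ *on* a set $D$ if for every $A\in\mathcal G$ there is $B\in\mathcal H$ with $A\cap D=B\cap D$. For $D\in\mathcal G\cap\mathcal H$, the *splice* of $\mathcal G$ on $D$ and $\mathcal H$ off $D$ consists of the sets $(A\cap D)\cup(B\setminus D)$ with $A\in\mathcal G$ and $B\in\mathcal H$.

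For $\mathcal G\subset\mathcal H$, a *conditional risk mapping* is a mapping $R:\mathcal X(\mathcal H)\to\mathcal X(\mathcal G)$ that satisfies the axioms of [20] in their almost sure form:

(A1) $R$ is convex;

(A2) $X\le Y$ implies $R(X)\le R(Y)$;

(A3) $R(X+Z)=R(X)+Z$ for $Z\in\mathcal X(\mathcal G)$.

We always normalize $R(0)=0$, so that $\|R(X)\|\le\|X\|$. Such a mapping is *local*: if $X=Y$ on $A\in\mathcal G$, then $R(X)=R(Y)$ on $A$. This follows by applying (A2) and (A3) to $X\le Y+\|X-Y\|1_{A^c}$.

A *risk function* is a conditional risk mapping $\rho:\mathcal X\to\mathbb R$. Its conjugate at a probability measure $Q\ll P$ is $\rho^*(Q):=\sup_X\{\mathbb E_QX-\rho(X)\}\ge0$. The following is assumed throughout.

**Assumption (S).** *The function $\rho$ is lower semicontinuous in the topology $\sigma(\mathcal L_\infty,\mathcal L_1)$, and $\rho^*(Q)<\infty$ for some $Q$ equivalent to $P$.*

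The second condition only removes events that $\rho$ ignores. It can always be arranged by replacing $P$ with an element of $\operatorname{dom}\rho^*$ of maximal support. Separability and Assumption (S) pass to the restriction of $\rho$ to any $\mathcal X(\mathcal H)$.

**Definition 2.1.** A sigma algebra $\mathcal G$ is *admissible* for $\rho$ if $\rho=\rho\circ\rho_{\mathcal G}$ for some conditional risk mapping $\rho_{\mathcal G}:\mathcal X\to\mathcal X(\mathcal G)$.

**Lemma 2.1.** *Let $\mathcal G$ and $\mathcal H$ be admissible.*

(i) *The mapping $\rho_{\mathcal G}$ is unique.*

(ii) *If $\mathcal G\subset\mathcal H$, then $\rho_{\mathcal G}=\rho_{\mathcal G}\circ\rho_{\mathcal H}$. A subalgebra of $\mathcal H$ is admissible for $\rho$ if and only if it is admissible for the restriction of $\rho$ to $\mathcal X(\mathcal H)$.*

(iii) *For $D\in\mathcal G\cap\mathcal H$, the splice of $\mathcal G$ on $D$ and $\mathcal H$ off $D$ is admissible, with the mapping $1_D\rho_{\mathcal G}+1_{D^c}\rho_{\mathcal H}$.*

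*Proof.* Let $R$ and $R'$ be two such mappings. Put $W:=(R(X)-R'(X))_+$ and $A:=\{W>0\}$. For every $Z\in\mathcal X(\mathcal G)$, locality gives
$$\rho(Z+1_AR(X))=\rho(Z+1_AX)=\rho(Z+1_AR'(X)).$$
Hence $\rho(Z+W)=\rho(Z)$ for all such $Z$, and so $\rho(nW)=0$ for all $n$. With $Q$ from (S) we get $n\mathbb E_QW\le\rho^*(Q)$. Thus $W=0$, and (i) follows by symmetry.

Assertion (ii) follows from (i) by composing with $\rho_{\mathcal H}$. For (iii), replacing $X$ by $\rho_{\mathcal G}(X)$ on $D$ does not change $\rho_{\mathcal G}(X)$, and therefore does not change $\rho(X)$. We then do the same with $\mathcal H$ on $D^c$. □

**Definition 2.2.** Let $\mathcal M\subset\mathcal J$. A conditional risk mapping $R:\mathcal X(\mathcal J)\to\mathcal X(\mathcal M)$ is *entropic* if there are an $\mathcal M$-measurable $\theta$ with values in $[0,\infty]$ and a $\mathcal J$-measurable weight $w$ with values in $(0,\infty)$ such that
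$$R(V)=\begin{cases}\mathbb E[wV\mid\mathcal M]&\text{on }\{\theta=0\},\\ \theta^{-1}\log\mathbb E[we^{\theta V}\mid\mathcal M]&\text{on }\{0<\theta<\infty\},\\ \operatorname{ess\,sup}[V+\log w\mid\mathcal M]&\text{on }\{\theta=\infty\}.\end{cases}\tag{2.1}$$

Here $\operatorname{ess\,sup}[\,\cdot\mid\mathcal M]$ is the least $\mathcal M$-measurable majorant. The axioms force $\mathbb E[w\mid\mathcal M]=1$ on $\{\theta<\infty\}$ and $\operatorname{ess\,sup}[w\mid\mathcal M]=1$ elsewhere. The class of entropic mappings does not change when $P$ is replaced by an equivalent measure.

**Lemma 2.2.** *Let $\mathcal M\subset\mathcal J$ be admissible, and let $\rho_{\mathcal M}$ be entropic on $\mathcal X(\mathcal J)$. If $\mathcal M\subset\mathcal I\subset\mathcal I'\subset\mathcal J$, then $\mathcal I$ is admissible and $\rho_{\mathcal I}$ is entropic on $\mathcal X(\mathcal I')$.*

*Proof.* Put $w_{\mathcal I}:=\mathbb E[w\mid\mathcal I]$ on $\{\theta<\infty\}$ and $w_{\mathcal I}:=\operatorname{ess\,sup}[w\mid\mathcal I]$ elsewhere. Let $R:\mathcal X(\mathcal J)\to\mathcal X(\mathcal I)$ be entropic with parameter $\theta$ and weight $w/w_{\mathcal I}$. The tower property gives $\rho_{\mathcal M}\circ R=\rho_{\mathcal M}$ on $\mathcal X(\mathcal J)$, so $\rho_{\mathcal I}=R\circ\rho_{\mathcal J}$. On $\mathcal X(\mathcal I')$ this mapping has weight $w_{\mathcal I'}/w_{\mathcal I}$. □

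**3. Entropic smoothing.** We first choose a convenient reference measure. Let $H(Q|P)$ denote relative entropy. The graph of $\rho^*$ is a separable subset of $\mathcal L_1\times\mathbb R$. Hence there are $Q_n\in\operatorname{dom}\rho^*$, with $Q_1$ equivalent to $P$, such that $\rho(X)=\sup_n\{\mathbb E_{Q_n}X-\rho^*(Q_n)\}$ for all $X$.

In §§3–5 we replace $P$ by a mixture $\sum_n\lambda_nQ_n$ with all $\lambda_n>0$ and $\sum_n\lambda_n\rho^*(Q_n)<\infty$. Since $H(Q_n|P)\le-\log\lambda_n$, we then have
$$\rho^*(P)<\infty,\qquad \rho(X)=\sup\{\mathbb E_QX-\rho^*(Q):H(Q|P)<\infty\}.\tag{3.1}$$

Put $\eta(Y):=\log\mathbb Ee^Y$ and $\eta_{\mathcal G}(Y):=\log\mathbb E[e^Y\mid\mathcal G]$. We consider the infimal convolution (cf. Barrieu and El Karoui [3])
$$\varphi(X):=\inf_{Y\in\mathcal X}\{\rho(X-Y)+\eta(Y)\}=\max_Q\{\mathbb E_QX-\rho^*(Q)-H(Q|P)\}.\tag{3.2}$$
To see the second equality, note that the infimum is at least $\mathbb EX-\rho^*(P)$. It is therefore a finite, convex, norm-continuous function, and so it is subdifferentiable. Its conjugate is $\rho^*+\eta^*$. On the norm dual of $\mathcal X$, the function $\eta^*$ equals $H(\cdot|P)$ at countably additive probability measures and $+\infty$ elsewhere.

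Up to an additive constant, $\varphi$ is a risk function satisfying (S), so the terminology of §2 applies to it. From (3.1), (3.2), and $\eta^*=H(\cdot|P)$ we recover
$$\rho(X)=\sup_{Y\in\mathcal X}\{\varphi(X+Y)-\eta(Y)\}.\tag{3.3}$$

**Lemma 3.1.** *The maximum in (3.2) is attained at a unique measure $Q_X$, which is equivalent to $P$. Writing $\mathbb E_X$ for its expectation and $q_X$ for its density, we have*
$$\mathbb E_XU\le\varphi(X+U)-\varphi(X)\le\log\mathbb E_Xe^U,\qquad U\in\mathcal X.\tag{3.4}$$
*In particular, $\varphi$ is strictly monotone. If $X_n\to X$ boundedly in probability, then $q_{X_n}\to q_X$ in $\mathcal L_1$.*

*Proof.* We use the argument of Csiszár [8]. Let $g(Q)$ be the objective in (3.2), let $Q_X$ be a maximizer, and let $g(Q)>-\infty$. For $Q_t:=(1-t)Q_X+tQ$ with $0<t<1$,
$$H(Q_t|P)=(1-t)H(Q_X|P)+tH(Q|P)-(1-t)H(Q_X|Q_t)-tH(Q|Q_t).$$
By convexity of $\rho^*$ it follows that
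$$\varphi(X)\ge g(Q_t)\ge(1-t)\varphi(X)+tg(Q)+tH(Q|Q_t).$$
Divide by $t$, let $t\downarrow0$, and use lower semicontinuity of the entropy. We obtain
$$g(Q)\le\varphi(X)-H(Q|Q_X).\tag{3.5}$$
This gives uniqueness, and the choice $Q=P$ gives $P\ll Q_X$. Adding $\mathbb E_QU$ to (3.5) and maximizing over $Q$ gives the upper bound in (3.4). The lower bound is immediate from (3.2).

Finally, let $h:=H(Q_{X+U}|Q_X)$. By (3.5) and (3.4), $h\le\mathbb E_{X+U}U-\mathbb E_XU$. Also, $2\mathbb E_{X+U}U\le h+\log\mathbb E_Xe^{2U}$. Therefore $h\le\log\mathbb E_Xe^{2U}-2\mathbb E_XU$, and Pinsker's inequality proves the last assertion. □

**Proposition 3.1.** *The functions $\rho$ and $\varphi$ have the same admissible sigma algebras. If $\mathcal G$ is admissible, then*
$$R_{\mathcal G}(X):=\operatorname*{ess\,sup}_{Y\in\mathcal X}\{\varphi_{\mathcal G}(X+Y)-\eta_{\mathcal G}(Y)\}\tag{3.6}$$
*is finite, and $\rho_{\mathcal G}(X)=R_{\mathcal G}(X)-R_{\mathcal G}(0)$.*

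*Proof.* Let $\mathcal Y:=\{Y\in\mathcal X:\eta_{\mathcal G}(Y)=0\}$. Every element of $\mathcal X$ has the form $Y+Z$ with $Y\in\mathcal Y$ and $Z\in\mathcal X(\mathcal G)$, and then $\eta(Y+Z)=\eta(Z)$.

Suppose that $\mathcal G$ is admissible for $\rho$, and put
$$r(X):=\operatorname*{ess\,inf}_{Y\in\mathcal X}\{\rho_{\mathcal G}(X-Y)+\eta_{\mathcal G}(Y)\}=\operatorname*{ess\,inf}_{Y\in\mathcal Y}\rho_{\mathcal G}(X-Y).$$
By locality, the last family is directed downward. Since $\rho(W-\rho_{\mathcal G}(W))=0$, we have $\mathbb E\rho_{\mathcal G}(W)\ge\mathbb EW-\rho^*(P)$. Also $\mathbb EY\le0$ on $\mathcal Y$. Hence $r(X)$ is integrable.

The mapping $r$ satisfies (A2) and (A3). It satisfies (A1) because it is a partial infimum of a jointly convex mapping. After a change of the variable $Z$, monotone convergence gives
$$\varphi(X)=\inf_{Z\in\mathcal X(\mathcal G)}\ \inf_{Y\in\mathcal Y}\{\rho(Z)+\eta(\rho_{\mathcal G}(X-Y)-Z)\}=\inf_{Z\in\mathcal X(\mathcal G)}\{\rho(Z)+\log\mathbb Ee^{r(X)-Z}\}.$$
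Thus $\varphi(X)$ depends only on $r(X)$. The conditional risk mapping $\psi:=r-r(0)$ satisfies $r(\psi(X))=r(X)$, and so $\varphi=\varphi\circ\psi$.

Conversely, let $\mathcal G$ be admissible for $\varphi$. Then $R_{\mathcal G}(X)$ is the essential supremum of the upward directed family $\varphi_{\mathcal G}(X+Y)$, $Y\in\mathcal Y$. By (3.3),
$$\rho(X)=\sup_{Z\in\mathcal X(\mathcal G)}\ \sup_{Y\in\mathcal Y}\{\varphi(\varphi_{\mathcal G}(X+Y)+Z)-\eta(Z)\}.$$
Taking $Z=0$ gives $\mathbb E\varphi_{\mathcal G}(X+Y)\le\rho(X)+\rho^*(P)$, so $R_{\mathcal G}(X)$ is integrable. Substituting the maximum in (3.2) and using monotone convergence, we see that $\rho(X)$ depends only on $R_{\mathcal G}(X)$. Since $R_{\mathcal G}$ satisfies (A1)–(A3), we conclude as before. □

**4. The lattice of admissible sigma algebras.** For the smoothed function, admissibility can be read from the densities $q_X$.

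**Proposition 4.1.** *A sigma algebra $\mathcal G$ is admissible if and only if the following condition holds:*
$$\text{if }X,V\in\mathcal X,\ A\in\mathcal G,\text{ and }V=0\text{ on }A,\text{ then }1_A\,q_{X+V}/q_X\text{ is }\mathcal G\text{-measurable}.\tag{4.1}$$
*In that case $q_{X+Z}/q_X$ is $\mathcal G$-measurable for $Z\in\mathcal X(\mathcal G)$, and*
$$0\le\varphi_{\mathcal G}(X+U)-\varphi_{\mathcal G}(X)-\mathbb E_X[U\mid\mathcal G]\le\tfrac12\|U\|^2,\tag{4.2}$$
$$\big\|\mathbb E_{X+V}[U\mid\mathcal G]-\mathbb E_X[U\mid\mathcal G]\big\|\le2\|U\|\|V\|,\tag{4.3}$$
$$\varphi_{\mathcal G}(X)=\int_0^1\mathbb E_{tX}[X\mid\mathcal G]\,dt.\tag{4.4}$$

*Proof.* By the Bayes formula, the conclusion of (4.1) means that $\mathbb E_{X+V}[\,\cdot\mid\mathcal G]=\mathbb E_X[\,\cdot\mid\mathcal G]$ on $A$.

Let $\mathcal G$ be admissible, and put $W:=\varphi_{\mathcal G}(X+U)-\varphi_{\mathcal G}(X)$. For $A\in\mathcal G$, adding $1_A(U-W)$ to $X$ changes neither $\varphi_{\mathcal G}$ nor $\varphi$. Hence (3.4) yields
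$$\mathbb E_X[1_A(U-W)]\le0\le\mathbb E_X[1_A(e^{U-W}-1)].$$
Since $A$ is arbitrary, $\mathbb E_X[U\mid\mathcal G]\le W\le\log\mathbb E_X[e^U\mid\mathcal G]$. Hoeffding's lemma now gives (4.2).

In particular, $\mathbb E_X[\,\cdot\mid\mathcal G]$ is the derivative of $\varphi_{\mathcal G}$ at $X$, and (4.1) follows from locality. For $\|U\|=\|V\|$, (4.2) also gives
$$\mathbb E_{X+V}[U\mid\mathcal G]\le\varphi_{\mathcal G}(X+V+U)-\varphi_{\mathcal G}(X+V)\le\mathbb E_X[U\mid\mathcal G]+2\|V\|^2.$$
Scaling $U$ and changing its sign proves (4.3).

Conversely, assume (4.1). Adding a constant to $X$ does not change $q_X$. For $Z=z1_A$ with $A\in\mathcal G$, the function $Z$ vanishes on $A^c$ and $Z-z$ vanishes on $A$. Hence $q_{X+Z}/q_X$ is $\mathcal G$-measurable. By iteration and Lemma 3.1, this holds for every $Z\in\mathcal X(\mathcal G)$.

Let $Z_t:=\int_0^t\mathbb E_{sX}[X\mid\mathcal G]\,ds$ and $\psi(X):=Z_1$. The integrand is bounded by $\|X\|$ and is continuous in $\mathcal L_1$. By what we have just shown and (4.1), $\psi$ satisfies (A3) and $\psi(1_AX)=1_A\psi(X)$ for $A\in\mathcal G$.

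The path $X_t:=tX+Z_1-Z_t$ joins $\psi(X)$ to $X$ and is Lipschitz in norm. By (3.4),
$$\frac d{dt}\varphi(X_t)=\mathbb E_{X_t}\big[X-\mathbb E_{tX}[X\mid\mathcal G]\big]=0,$$
because $X_t-tX\in\mathcal X(\mathcal G)$. Thus $\varphi=\varphi\circ\psi$.

Strict monotonicity of $\varphi$ now shows that $\psi(X)\le0$ if and only if $\varphi(1_AX)\le\varphi(0)$ for all $A\in\mathcal G$. The set of such $X$ is convex and contains all bounded minorants of its elements. Together with (A3), this gives (A1) and (A2). Hence $\mathcal G$ is admissible and (4.4) holds. □

**Theorem 4.1.** *Suppose that the probability space is separable and Assumption (S) holds. If $\mathcal G_i$, $i\in I$, are admissible, then so are $\bigcap_i\mathcal G_i$ and $\bigvee_i\mathcal G_i$.*

*Proof.* Condition (4.1) passes directly to intersections.

Let $\mathcal K:=\bigvee_i\mathcal G_i$. Let $\mathcal C$ be the class of $A\in\mathcal K$ such that $1_Aq_{X+V}/q_X$ is $\mathcal K$-measurable whenever $X,V\in\mathcal X$ and $V=0$ on $A$. This class contains every $\mathcal G_i$ and is closed under finite unions.

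It is also closed under finite intersections. Indeed, if $V=0$ on $A\cap B$, then $V1_{A^c}$ vanishes on $A$ and $V1_A$ vanishes on $B$. We add these two functions to $X$ in succession and multiply the two ratios.

Hence $\mathcal C$ contains the algebra generated by the $\mathcal G_i$. Given $A\in\mathcal K$ and $V$ vanishing on $A$, choose $A_n$ in this algebra with $P(A_n\triangle A)\to0$. The $\mathcal K$-measurable functions $1_{A_n}q_{X+V1_{A_n^c}}/q_X$ converge in probability to $1_Aq_{X+V}/q_X$, by Lemma 3.1. Thus $\mathcal C=\mathcal K$. □

**5. Crossing sigma algebras.** For sigma algebras $\mathcal G$ and $\mathcal H$, let $N(\mathcal G,\mathcal H)$ be the essential union of the sets $\{0<P(B\mid\mathcal G)<1\}$, $B\in\mathcal H$. Its complement is the largest set in $\mathcal G$ on which $\mathcal H\subset\mathcal G$. It depends on $P$ only through the null sets.

Fix $\mathcal G$ and $\mathcal H$, and put
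$$\mathcal M:=\mathcal G\cap\mathcal H,\qquad\mathcal K:=\mathcal G\vee\mathcal H,\qquad N_{\mathcal G}:=N(\mathcal G,\mathcal H),\qquad N_{\mathcal H}:=N(\mathcal H,\mathcal G).$$
Let $D_{\mathcal G}$ and $D_{\mathcal H}$ be the complements of $N_{\mathcal G}$ and $N_{\mathcal H}$. Every $\mathcal K$-measurable subset of $D_{\mathcal G}$ belongs to $\mathcal G$, and likewise for $\mathcal H$.

**Definition 5.1.** The *crossing set* is $C:=N_{\mathcal G}\cap N_{\mathcal H}$. The *crossing sigma algebra* $\mathcal J$ is generated by $\mathcal M$, the $\mathcal G$-measurable subsets of $N_{\mathcal G}$, and the $\mathcal H$-measurable subsets of $N_{\mathcal H}$. If $P(C)=0$, we say that $\mathcal G$ and $\mathcal H$ are *locally nested*.

The sets $C$, $D_{\mathcal G}$, $D_{\mathcal H}$ belong to $\mathcal J$. Inspection of the generators shows that
$$\mathcal J=\mathcal K\text{ on }C,\qquad\mathcal J=\mathcal H\text{ on }D_{\mathcal G},\qquad\mathcal J=\mathcal G\text{ on }D_{\mathcal H}.\tag{5.1}$$
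For the last two equalities, note that $\mathcal K=\mathcal M$ on $D_{\mathcal G}\cap D_{\mathcal H}\in\mathcal M$. In the locally nested case we have $N_{\mathcal G}\subset D_{\mathcal H}$. Then $N_{\mathcal G},N_{\mathcal H}\in\mathcal M$, with $\mathcal G\subset\mathcal H$ on $N_{\mathcal G}$ and $\mathcal H\subset\mathcal G$ off it.

**Lemma 5.1.** *There is a partition of $\Omega$ into sets $S_0,S_1,\ldots\in\mathcal M$ such that $S_0\cap C=\emptyset$ and $\mathcal J=\mathcal M$ on $S_0$. For each $n\ge1$ there are disjoint $B_1,B_2,B_3\in\mathcal J$ with $P(B_j\mid\mathcal M)>0$ on $S_n$, and with $B_1\cup B_3$ an $\mathcal H$-measurable subset of $N_{\mathcal H}$.*

*Proof.* For $A\in\mathcal G$ and $B\in\mathcal H$, put
$$A':=A\cap\{0<P(B\mid\mathcal G)<1\},\qquad B':=B\cap\{0<P(A\mid\mathcal H)<1\}.$$
Let $B_1:=A'\cap B'$, $B_2:=A'\setminus B'$, and $B_3:=B'\setminus A'$. We have $P(B_2\mid\mathcal G)>0$ on $A'$ and $P(B_3\mid\mathcal H)>0$ on $B'$. Hence all three functions $P(B_j\mid\mathcal M)$ are positive on $B_1$.

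Since $A$ and $B$ can be replaced by their complements, countably many such sets $B_1$ cover $C$. Make the corresponding sets $\{\min_jP(B_j\mid\mathcal M)>0\}$ disjoint, and let $S_0$ be the remainder. As $S_0\cap N_{\mathcal G}\subset D_{\mathcal H}$ and $S_0\cap N_{\mathcal H}\subset D_{\mathcal G}$, all generators of $\mathcal J$ meet $S_0$ in sets of $\mathcal M$. □

We now turn to second derivatives. Fix $X$, let $\langle\cdot,\cdot\rangle$ be the scalar product of $\mathcal L_2(Q_X)$, and put
$$\Delta_t(U):=2t^{-2}\{\varphi(X+tU)-\varphi(X)-t\,\mathbb E_XU\}.$$
We call $X$ *regular* if there is a self-adjoint operator $L$ on $\mathcal L_2(Q_X)$, with $0\le L\le\mathrm{Id}$, such that $\Delta_t(U_t)\to\langle LU,U\rangle$ whenever $t\to0$ and $\|U_t-U\|\to0$. At a regular point,
$$\frac d{dt}\mathbb E_{X+tU}W\Big|_{t=0}=\langle LU,W\rangle,\qquad U,W\in\mathcal X.\tag{5.2}$$
Indeed, the differentiable convex functions $s\mapsto\Delta_t(U+sW)$ converge to a quadratic function, and hence their derivatives at zero converge.

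The next lemma uses a random base point, a familiar device in infinite-dimensional differentiability (cf. Aronszajn [1]).

**Lemma 5.2.** *Given $U_1,\dots,U_k\in\mathcal X$, there are $X'\in\mathcal X$ of arbitrarily small norm such that $X'+\sum_{i\le k}x_iU_i$ is regular for almost every $x\in\mathbb R^k$.*

*Proof.* Let $U_n$, $n>k$, be the indicators of a countable algebra generating $\mathcal F$ up to null sets. Put $X':=\sum_{n>k}\xi_nU_n$, where the $\xi_n$ are independent and uniform on $[0,\varepsilon2^{-n}]$.

By Alexandrov's theorem, a finite convex function on $\mathbb R^m$ has a second-order Taylor expansion almost everywhere; see [19, Theorem 13.51]. Apply this for every $m$, together with Fubini's theorem. For almost every $(x,\xi)$, the functions $\Delta_t$ at $X=X'+\sum_{i\le k}x_iU_i$ then converge on the span of all $U_n$ to a quadratic form $b$.

By (3.4) we have $\Delta_t\ge0$, and $\limsup\Delta_t(U_t)\le\mathbb E_XU^2$ whenever $\|U_t-U\|\to0$. The span is dense in $\mathcal L_2(Q_X)$, so $b$ extends to a form $\langle L\,\cdot,\cdot\rangle$ with $0\le L\le\mathrm{Id}$. For $W$ in the span and $0<\lambda<1$, convexity of $\Delta_t$ gives
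$$\limsup_{t\to0}\Delta_t(U_t)\le\frac{b(W)}{1-\lambda}+\frac{\mathbb E_X(U-W)^2}{\lambda},$$
$$\liminf_{t\to0}\Delta_t(U_t)\ge(1-\lambda)\Big(b(W)-\frac{\mathbb E_X(U-W)^2}{\lambda}\Big).$$
Let $W\to U$ in $\mathcal L_2(Q_X)$, and then let $\lambda\downarrow0$. This shows that $X$ is regular. It remains to fix a suitable $\xi$. □

**Lemma 5.3.** *If $X$ is regular and $\mathcal G$ is admissible, then $L$ commutes with each of the orthogonal projections*
$$\Pi^{\mathcal G}_AU:=1_A(U-\mathbb E_X[U\mid\mathcal G]),\qquad A\in\mathcal G.$$

*Proof.* Take bounded $U$ in the range and bounded $V$ in the kernel of $\Pi_A^{\mathcal G}$. Thus $U$ vanishes off $A$, $\mathbb E_X[U\mid\mathcal G]=0$, and $1_AV$ is $\mathcal G$-measurable.

The function $W_t:=t^{-1}(\varphi_{\mathcal G}(X+tU)-\varphi_{\mathcal G}(X))$ vanishes off $A$, and $\|W_t\|\to0$ by (4.2). Considering $A$ and $A^c$ separately, we find that
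$$\varphi_{\mathcal G}(X+tU+tV)=\varphi_{\mathcal G}(X+tW_t+tV).$$
Consequently, $\Delta_t(U+V)=\Delta_t(V+W_t)+2t^{-1}\mathbb E_XW_t$. Subtract the same identity with $V=0$ and let $t\to0$. The result is $\langle LU,V\rangle=0$. Bounded functions are dense in both the range and the kernel, which proves the assertion. □

Two such families of projections leave very little freedom to $L$.

**Lemma 5.4.** *Let $\mathcal K=\mathcal F$, let $\mathcal G$ and $\mathcal H$ be admissible, and let $X$ be regular. There is an $\mathcal M$-measurable $\gamma$ with values in $[0,1]$ such that $LV=\gamma V$ for every $\mathcal J$-measurable $V\in\mathcal L_2(Q_X)$ with $\mathbb E_X[V\mid\mathcal M]=0$.*

*Proof.* Write $e:=\mathbb E_X[\,\cdot\mid\mathcal G]$ and $f:=\mathbb E_X[\,\cdot\mid\mathcal H]$. By Lemma 5.3, $L$ preserves $\ker e$ and commutes there with multiplication by $1_A$, $A\in\mathcal G$. The same holds for $f$ and $\mathcal H$. For $u\in\ker e$, $v\in\ker f$, $A\in\mathcal G$, and $B\in\mathcal H$, self-adjointness therefore gives
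$$\mathbb E_X[1_A1_B(Lu)v]=\langle L(1_Au),1_Bv\rangle=\langle1_Au,L(1_Bv)\rangle=\mathbb E_X[1_A1_Bu(Lv)].$$
The sets $A\cap B$ generate $\mathcal F$, so $(Lu)v=u(Lv)$.

Countably many sets $\{u\ne0\}$, with $u=1_B-e1_B$, cover $N_{\mathcal G}$. Similarly, countably many sets $\{v\ne0\}$ cover $N_{\mathcal H}$. Hence there is a finite measurable function $\gamma_0$ on $C$ such that
$$Lu=\gamma_0u\quad\text{and}\quad Lv=\gamma_0v\quad\text{on }C,\qquad u\in\ker e,\ v\in\ker f.\tag{5.3}$$

We next extend $\gamma_0$ to an $\mathcal M$-measurable function. Let $\mathcal W$ consist of the $w\in\mathcal L_2(Q_X)$ that vanish off $C$ and satisfy $\gamma_0w\in\mathcal L_2(Q_X)$. For $w\in\mathcal W$ and $u\in\ker e$, we have $\langle L(w-ew),u\rangle=\langle w,Lu\rangle=\langle\gamma_0w,u\rangle$. Thus
$$L(w-ew)=\gamma_0w-e(\gamma_0w).\tag{5.4}$$
Comparison with (5.3) gives $\gamma_0\,ew=e(\gamma_0w)$ on $C$.

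Take $w=1_C/(1+|\gamma_0|)$. It follows that $\gamma_0$ extends to a $\mathcal G$-measurable function on $C_{\mathcal G}:=\{e1_C>0\}$, a subset of $N_{\mathcal G}$. In the same way it extends to an $\mathcal H$-measurable function on $C_{\mathcal H}:=\{f1_C>0\}\subset N_{\mathcal H}$.

Since $C_{\mathcal G}\cap C_{\mathcal H}=C$, the two extensions define one function $\gamma$, which we set to zero elsewhere. It is $\mathcal G$-measurable, because $C_{\mathcal H}\setminus C_{\mathcal G}\subset D_{\mathcal G}$. By symmetry it is $\mathcal H$-measurable, and so it is $\mathcal M$-measurable. Now (5.4) and its counterpart for $f$ show that $LV=\gamma V$ for
$$V=w-ew\quad\text{and}\quad V=w-fw,\qquad w\in\mathcal W.\tag{5.5}$$

Let $\mathcal V$ be the space of functions in the statement of the lemma. The functions (5.5) belong to $\mathcal V$, since $ew$ vanishes off $N_{\mathcal G}$ and $fw$ vanishes off $N_{\mathcal H}$. Suppose that $V\in\mathcal V$ is orthogonal to all of them. Then $V=eV=fV$ on $C$.

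Thus $V-eV$ vanishes off $E:=N_{\mathcal G}\setminus C\subset D_{\mathcal H}$. By (5.1), $V-eV=g1_E$ with a $\mathcal G$-measurable $g$. Applying $e$ gives $g\,e1_E=0$. As $e1_E>0$ on $E$, we get $V=eV$. By symmetry $V=fV$. Hence $V$ is $\mathcal M$-measurable, and so $V=0$.

The functions (5.5) therefore span a dense subspace of $\mathcal V$, and $LV=\gamma V$ on all of $\mathcal V$. Finally, apply $0\le L\le\mathrm{Id}$ to $1_AV$, $A\in\mathcal M$. It shows that every $V\in\mathcal V$ vanishes where $\gamma\notin[0,1]$, so $\gamma$ may be truncated to this interval. □

The function $\gamma$ just constructed may depend on $X$. We now remove this dependence and integrate.

**Proposition 5.1.** *Let $\mathcal K=\mathcal F$, and let $\mathcal G$ and $\mathcal H$ be admissible. There is an $\mathcal M$-measurable $\gamma$ with values in $[0,1]$ such that*
$$\mathbb E_{X+V}[U\mid\mathcal M]=\frac{\mathbb E_X[Ue^{\gamma V}\mid\mathcal M]}{\mathbb E_X[e^{\gamma V}\mid\mathcal M]},\qquad X,U\in\mathcal X,\ V\in\mathcal X(\mathcal J).\tag{5.6}$$

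*Proof.* By Theorem 4.1, $\mathcal M$ is admissible. On the set $S_0$ of Lemma 5.1, formula (5.6) holds with $\gamma=0$ by Proposition 4.1. We work on one of the other sets $S_n$, with its sets $B_1,B_2,B_3$, and define there
$$\ell(X):=\log\frac{Q_X(B_1\mid\mathcal M)}{Q_X(B_3\mid\mathcal M)},\qquad\gamma:=\ell(1_{B_1})-\ell(0).$$
By iteration and (4.3), it suffices to prove (5.6) for $V=t1_B$ with $B\in\mathcal J$ and $t\in\mathbb R$.

Fix $X$, $U$, and $B$. Apply Lemma 5.2 to $(U_1,\dots,U_4):=(1_{B_1},1_{B_2},1_B,X)$, and put
$$X(x):=X'+\sum_{i=1}^4x_iU_i,\qquad\mu_W(x):=\mathbb E_{X(x)}[W\mid\mathcal M].$$
Only finitely many functions $W$ will be used. By (4.3) we can choose versions of $\mu_W$ that are Lipschitz in $x$ for every $\omega$. For almost every $x$, the point $X(x)$ is regular and the partial derivatives $\partial_i\mu_W(x)$ exist almost surely.

Fix such an $x$ and $A\in\mathcal M$, and let $y$ be obtained by adding $h$ to $x_i$. Then
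$$\mathbb E_{X(y)}[1_A(W-\mu_W(x))]=\mathbb E_{X(y)}[1_A(\mu_W(y)-\mu_W(x))].$$
Divide by $h$ and let $h\to0$. By (5.2) and Lemma 5.3, the left side tends to
$$\langle LU_i,\Pi_A^{\mathcal M}W\rangle=\langle L\Pi_A^{\mathcal M}U_i,\Pi_A^{\mathcal M}W\rangle.$$
By Lemma 3.1 and bounded convergence, the right side tends to $\mathbb E_{X(x)}[1_A\partial_i\mu_W(x)]$. Let $\gamma_x$ be the function given by Lemma 5.4 at $X(x)$. We conclude that
$$\partial_i\mu_W=\gamma_x(\mu_{WU_i}-\mu_W\mu_{U_i})\quad\text{if }W\text{ or }U_i\text{ is }\mathcal J\text{-measurable}.\tag{5.7}$$

Put $p_j:=\mu_{1_{B_j}}$. On $S_n$ we have $\gamma_x=\partial_1p_1/(p_1(1-p_1))$, which is jointly measurable in $(x,\omega)$. By Fubini's theorem, for almost every $\omega\in S_n$ equations (5.7) hold for almost every $x$, with $0\le\gamma_x\le1$, and $p_j(0)>0$. Fix such an $\omega$.

Equations (5.7) give $|\partial_ip_j|\le2\|U_i\|p_j$. Hence each $p_j$ is positive everywhere and $\log p_j$ is Lipschitz on all of $\mathbb R^4$. For $\ell_j:=\log(p_j/p_3)$ they also give
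$$\partial_1\ell_1=\partial_2\ell_2=\gamma_x,\qquad\partial_2\ell_1=\partial_1\ell_2=0.$$
So $\gamma_x$, up to a null set, depends on neither $x_1$ nor $x_2$. Therefore
$$\ell_1(x)=\Gamma(x_3,x_4)\,x_1+\ell_1(0,0,x_3,x_4).$$
Since $\ell_1$ is globally Lipschitz, letting $x_1\to\infty$ shows that $\Gamma$ is constant. Thus $\gamma_x$ equals $\gamma':=\ell(X'+1_{B_1})-\ell(X')$ for almost every $x$.

The right sides of (5.7) are now continuous in $x$, so these equations hold everywhere. In particular,
$$\partial_3\mu_{U1_B}=\gamma'(1-\mu_{1_B})\mu_{U1_B},\qquad\partial_3\mu_{U1_{B^c}}=-\gamma'\mu_{1_B}\mu_{U1_{B^c}}.$$
Solve these linear equations along the segment from $(0,0,0,1)$ to $(0,0,t,1)$, and add the solutions. We get
$$\mathbb E_{X'+X+t1_B}[U\mid\mathcal M]=\kappa\,\mathbb E_{X'+X}[Ue^{\gamma't1_B}\mid\mathcal M],$$
where $\kappa$ does not depend on $U$. The choice $U=1$ identifies $\kappa$.

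Finally, let $\|X'\|\to0$. By (4.3) we have $\gamma'\to\gamma$. Hence $0\le\gamma\le1$ and (5.6) follows. □

We are ready for the characterization of admissible pairs.

**Theorem 5.1.** *Suppose that the probability space is separable and Assumption (S) holds. Let $\mathcal G$ and $\mathcal H$ be any two sigma algebras, with intersection $\mathcal M$, join $\mathcal K$, and crossing sigma algebra $\mathcal J$. The following are equivalent:*

(i) *$\mathcal G$ and $\mathcal H$ are admissible;*

(ii) *$\mathcal M$, $\mathcal J$, and $\mathcal K$ are admissible, and $\rho_{\mathcal M}$ is entropic on $\mathcal X(\mathcal J)$.*

*Proof.* Assume (ii). The sigma algebra $\mathcal I$ generated by $\mathcal M$ and the $\mathcal G$-measurable subsets of $N_{\mathcal G}$ is admissible by Lemma 2.2. Since $\mathcal G$ is the splice of $\mathcal I$ on $N_{\mathcal G}$ and $\mathcal K$ off it, $\mathcal G$ is admissible. The same argument applies to $\mathcal H$.

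Assume (i). By Theorem 4.1, $\mathcal M$ and $\mathcal K$ are admissible. By Lemma 2.1(ii) we may restrict $\rho$ to $\mathcal X(\mathcal K)$ before smoothing, and so assume that $\mathcal K=\mathcal F$.

We verify (4.1) for $\mathcal J$. Let $V$ vanish on $E\in\mathcal J$. Splitting $V$ into three terms, we may suppose that it is supported in one of $C$, $D_{\mathcal G}$, $D_{\mathcal H}$.

In the first case $V$ is $\mathcal J$-measurable. By (5.6), $q_{X+V}/q_X$ is the product of $e^{\gamma V}$ and an $\mathcal M$-measurable function, so it is $\mathcal J$-measurable.

In the second case $V$ is $\mathcal G$-measurable, and hence so is the ratio. The ratio is therefore $\mathcal J$-measurable on $N_{\mathcal G}$. By (5.1), $E\cap D_{\mathcal G}=B\cap D_{\mathcal G}$ for some $B\in\mathcal H$, and $V$ vanishes on $B$. The ratio is then $\mathcal H$-measurable on $B$, and by (5.1) it is $\mathcal J$-measurable on $E\cap D_{\mathcal G}$. The third case is symmetric. Thus $\mathcal J$ is admissible.

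Put $q:=\mathbb E[q_0\mid\mathcal J]/\mathbb E[q_0\mid\mathcal M]$. Formulas (4.4) and (5.6) give
$$\varphi_{\mathcal M}(V)=\gamma^{-1}\log\mathbb E[qe^{\gamma V}\mid\mathcal M],\qquad V\in\mathcal X(\mathcal J),$$
where the right side means $\mathbb E[qV\mid\mathcal M]$ on $\{\gamma=0\}$.

It remains to return to $\rho$. Use (3.6) for $\mathcal M$, and write the variable there as $Y+Z$ with $\eta_{\mathcal J}(Y)=0$ and $Z\in\mathcal X(\mathcal J)$. Since $\varphi_{\mathcal M}=\varphi_{\mathcal M}\circ\varphi_{\mathcal J}$, we obtain for $V\in\mathcal X(\mathcal J)$
$$R_{\mathcal M}(V)=\operatorname*{ess\,sup}_{\eta_{\mathcal J}(Y)=0}\Psi(V+\varphi_{\mathcal J}(Y)),\qquad\Psi(W):=\operatorname*{ess\,sup}_{Z\in\mathcal X(\mathcal J)}\{\varphi_{\mathcal M}(W+Z)-\eta_{\mathcal M}(Z)\}.$$
Let $\theta:=\gamma/(1-\gamma)\in[0,\infty]$. The conditional Gibbs variational formula for $\gamma=0$, and the conditional Hölder inequality and its converse for $\gamma>0$, yield
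$$\Psi(W)=\begin{cases}\mathbb E[qW+q\log q\mid\mathcal M]&\text{on }\{\theta=0\},\\ \theta^{-1}\log\mathbb E[q^{1+\theta}e^{\theta W}\mid\mathcal M]&\text{on }\{0<\theta<\infty\},\\ \operatorname{ess\,sup}[W+\log q\mid\mathcal M]&\text{on }\{\theta=\infty\}.\end{cases}$$

The functions $\varphi_{\mathcal J}(Y)$ are directed upward, and their essential supremum $c:=R_{\mathcal J}(0)$ is finite by Proposition 3.1. By monotone convergence, $R_{\mathcal M}(V)$ is given by the last display with $W=V+c$. Subtracting the finite function $R_{\mathcal M}(0)$, we obtain (2.1). In the three cases the weight is, up to an $\mathcal M$-measurable factor, $q$, $q^{1+\theta}e^{\theta c}$, and $qe^c$, respectively. □

**Remark 5.1.** One cannot replace $\mathcal J$ by $\mathcal K$. On $\Omega=\{1,2,3,4\}$ consider
$$\rho(X)=\log\big[(e^{r(X_1,X_2)}+e^{X_3}+e^{X_4})/3\big],$$
where $r$ is any risk function of two variables satisfying (S). The partitions $\{123|4\}$ and $\{1|2|34\}$ are both admissible. Their join is $\mathcal F$, whereas $\mathcal J$ corresponds to $\{12|3|4\}$.

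**6. Iterated risk mappings.** Let $\rho$ be given by (1.1), where $\mathcal F_1$ is trivial, $\mathcal F_T=\mathcal F$, and $\rho_{t+1|t}:\mathcal X(\mathcal F_{t+1})\to\mathcal X(\mathcal F_t)$. Each $\mathcal F_t$ is admissible, and $\rho_{\mathcal F_t}=\rho_{t+1|t}$ on $\mathcal X(\mathcal F_{t+1})$. By repeated splicing, $\mathcal F_\tau$ is admissible for every stopping time $\tau$ with values in $\{1,\dots,T\}$, and $\rho_{\mathcal F_\tau}=\rho_{\mathcal F_t}$ on $\{\tau=t\}$. We give conditions under which there are no other admissible sigma algebras.

**Definition 6.1.** Let $\mathcal A\subset\mathcal B$, and let $R:\mathcal X(\mathcal B)\to\mathcal X(\mathcal A)$ be a conditional risk mapping.

We call $R$ *prime* if a factorization $R=R\circ R'$ through a conditional risk mapping $R':\mathcal X(\mathcal B)\to\mathcal X(\mathcal G)$, $\mathcal A\subset\mathcal G\subset\mathcal B$, is possible only when $\mathcal G$ is a splice of $\mathcal A$ and $\mathcal B$.

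We call $R$ *nowhere entropic* if it does not have the form (2.1) on any non-null $\mathcal A$-measurable subset of $N(\mathcal A,\mathcal B)$.

**Theorem 6.1.** *Suppose that the probability space is separable, that the function (1.1) satisfies Assumption (S), and that every $\rho_{t+1|t}$ is prime and nowhere entropic. Then a sigma algebra is admissible if and only if it equals $\mathcal F_\tau$ for some stopping time $\tau$.*

*Proof.* We use induction on $T$, the case $T=1$ being trivial. Let $\mathcal G$ be admissible, put $\mathcal H:=\mathcal F_{T-1}$, and use the notation of §5. By the induction hypothesis, every admissible subalgebra of $\mathcal H$ belongs to a stopping time not exceeding $T-1$. In particular, $\mathcal M=\mathcal F_\sigma$ for such a stopping time $\sigma$.

Suppose that $P(C)>0$. Let $\mathcal I$ be generated by $\mathcal M$ and the $\mathcal H$-measurable subsets of $N_{\mathcal H}$. It differs from $\mathcal M$, because it contains the sets $B_1\cup B_3$ of Lemma 5.1. It is admissible by Theorem 5.1 and Lemma 2.2. Hence $\mathcal I=\mathcal F_\nu$ for a stopping time $\nu$, and we may take $\nu\ge\sigma$.

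Put $\sigma_t:=\max\{\sigma,\min\{t,\nu\}\}$. The sigma algebras $\mathcal F_{\sigma_t}$ increase from $\mathcal M$ to $\mathcal I$, so $\mathcal F_{\sigma_t}\ne\mathcal F_{\sigma_{t+1}}$ for some $t$. On $D:=\{\sigma\le t<\nu\}\in\mathcal F_t$ we have $\sigma_t=t$ and $\sigma_{t+1}=t+1$, while $\sigma_t=\sigma_{t+1}$ off $D$. Thus $D\cap N(\mathcal F_t,\mathcal F_{t+1})$ is not null.

By Lemma 2.2, $\rho_{\mathcal F_{\sigma_t}}$ is entropic on $\mathcal X(\mathcal F_{\sigma_{t+1}})$. On $D$ this mapping coincides with $\rho_{t+1|t}$, which contradicts the assumption.

Therefore $\mathcal G$ and $\mathcal H$ are locally nested. There is a set $E\in\mathcal M=\mathcal F_\sigma$ such that $\mathcal G=\mathcal K$ on $E$ and $\mathcal G=\mathcal M$ off $E$. The sigma algebra $\mathcal K$ is admissible and contains $\mathcal F_{T-1}$. By Lemma 2.1(ii) and primality, it is the splice of $\mathcal F_T$ on some $E'\in\mathcal F_{T-1}$ and $\mathcal F_{T-1}$ off $E'$.

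Define $\tau:=T$ on $E\cap E'$, $\tau:=T-1$ on $E\setminus E'$, and $\tau:=\sigma$ off $E$. This is a stopping time, and $\mathcal G=\mathcal F_\tau$. □

For positively homogeneous mappings there is a simple test. Suppose that such a mapping $R:\mathcal X(\mathcal B)\to\mathcal X(\mathcal A)$ has the form (2.1) on some set in $\mathcal A$, and let $B\in\mathcal B$. On the part of that set where $P(B\mid\mathcal A)>0$, we have
$$R(1_B)=-R(-1_B)\ \text{ if }\theta=0,\qquad R(1_B)=\lim_{s\to\infty}\frac{R(s1_B)}s=1\ \text{ if }\theta>0.\tag{6.1}$$
Hence $R$ is nowhere entropic if countably many sets $\{-R(-1_B)<R(1_B)<1\}$ cover $N(\mathcal A,\mathcal B)$.

The same observation gives a result that needs no discrete filtration.

**Theorem 6.2.** *Suppose that the probability space is separable and Assumption (S) holds. Let $\rho$ be positively homogeneous and strictly monotone, with $\rho(X)+\rho(-X)>0$ for every nonconstant $X$. Then any two admissible sigma algebras are locally nested.*

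*Moreover, let $(\mathcal H_t)_{0\le t\le1}$ be a right-continuous filtration of admissible sigma algebras, with $\mathcal H_0$ trivial and $\mathcal H_1=\mathcal F$. Then every admissible $\mathcal G$ satisfies $\mathcal H_{\tau-}\subset\mathcal G\subset\mathcal H_\tau$ for some stopping time $\tau$.*

*Proof.* Suppose that two admissible sigma algebras are not locally nested. By Lemma 5.1 and Theorem 5.1, there are a non-null $S\in\mathcal M$ and a subset $B\in\mathcal J$ of $S$ with $0<P(B\mid\mathcal M)<1$ on $S$. We may assume that either $\theta=0$ on $S$ or $\theta>0$ on $S$. By uniqueness, $\rho_{\mathcal M}$ is positively homogeneous, so (6.1) applies.

In the first case, the nonconstant function $X:=1_B-\rho_{\mathcal M}(1_B)$ satisfies $\rho(X)=\rho(-X)=0$. In the second case, $\rho(1_B)=\rho(1_S)$. Both conclusions contradict the assumptions.

Now let $D_t$ be the complement of $N(\mathcal H_t,\mathcal G)$. These sets increase with $t$, and $D_1=\Omega$. By the first part, $D_t\in\mathcal G\cap\mathcal H_t$, with $\mathcal G\subset\mathcal H_t$ on $D_t$ and $\mathcal H_t\subset\mathcal G$ off $D_t$.

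Put $\tau(\omega):=\inf\{s\in\mathbb Q\cap[0,1]:\omega\in D_s\}$. In the following unions $s$ is rational. For $A\in\mathcal G$,
$$A\cap\{\tau<t\}=\bigcup_{s<t}(A\cap D_s)\in\mathcal H_t.$$
Thus $\tau$ is a stopping time and $\mathcal G\subset\mathcal H_\tau$. For $B\in\mathcal H_t$ we have $B\cap\{t<\tau\}=\bigcup_{s>t}(B\setminus D_s)\in\mathcal G$. These sets generate $\mathcal H_{\tau-}$. □

**7. Examples.** We first apply Theorem 6.1 to the two families of [20, §6]. Each of these mappings is positively homogeneous, is continuous under bounded almost sure convergence, and dominates the conditional expectation. Their compositions therefore satisfy (S).

To check primality we use the following observation. Let $\mathcal A\subset\mathcal G\subset\mathcal B$, and suppose that $\mathcal G$ is not a splice of $\mathcal A$ and $\mathcal B$. Then $N(\mathcal A,\mathcal G)\cap N(\mathcal G,\mathcal B)$ is not null. Otherwise $N(\mathcal G,\mathcal B)$ would belong to $\mathcal A$, with $\mathcal G=\mathcal A$ on it and $\mathcal G=\mathcal B$ off it. Taking intersections, we find a non-null $A\in\mathcal G$, a set $B\in\mathcal B$, and a constant $\delta>0$ such that
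$$\pi:=P(A\mid\mathcal A)\le1-\delta,\qquad0<P(B\mid\mathcal G)<1\ \text{ on }A.\tag{7.1}$$

**Example 7.1.** For $c\in(0,1]$ and $p\in[1,\infty)$, consider the mean–semideviation mapping
$$R(X):=\mathbb E[X\mid\mathcal A]+c\big(\mathbb E[(X-\mathbb E[X\mid\mathcal A])_+^p\mid\mathcal A]\big)^{1/p}.$$
Where $b:=P(B\mid\mathcal A)$ lies in $(0,1)$, we have
$$-R(-1_B)<b<R(1_B)=b+cb^{1/p}(1-b)<1.$$
Hence $R$ is nowhere entropic.

Suppose that $R=R\circ R'$ through a sigma algebra $\mathcal G$ that is not a splice, and take $A,B,\delta$ from (7.1). Let $W$ vanish off $A$, with $\|W\|\le\delta/2$. Then $W-1_A$ is at most its conditional mean on $A$, and at least that mean off $A$. A direct calculation gives
$$R(W-1_A)=R(-1_A)+\big(1-c(1-\pi)^{1/p}\big)\mathbb E[W\mid\mathcal A].\tag{7.2}$$
The coefficient is positive where $\pi>0$.

Let $U:=(\delta/2)1_A(1_B-P(B\mid\mathcal G))$ and $W_\pm:=R'(\pm U)$. Formula (7.2) applies to $\pm U$ and to $W_\pm$. Since
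$$R(W_\pm-1_A)=R(\pm U-1_A)=R(-1_A),$$
it gives $\mathbb E[W_\pm\mid\mathcal A]=0$. By convexity $W_++W_-\ge0$, so $W_-=-W_+$.

Consequently $Y:=U-W_+$ satisfies $R(Y)=R(-Y)=0$, which forces $Y$ to be $\mathcal A$-measurable. Then $U$ is $\mathcal G$-measurable. This is impossible, because $U\ne0$ and $\mathbb E[U\mid\mathcal G]=0$. Thus $R$ is prime.

It follows that, on any finite filtration of a separable space, the admissible sigma algebras of a nested mean–semideviation function are exactly the $\mathcal F_\tau$. The parameters $c$ and $p$ may vary with the stage.

**Example 7.2.** For constants $0\le l<1<u$, the mean–CV@R mapping of [20, Example 6.2] can be written as
$$R(X):=\operatorname{ess\,sup}\{\mathbb E[qX\mid\mathcal A]:q\in\mathcal X(\mathcal B),\ l\le q\le u,\ \mathbb E[q\mid\mathcal A]=1\}.$$
The case $l=0$ is CV@R itself. Put $\beta:=(1-l)/(u-l)$. We assume that $\Omega$ has a countable partition into sets $B\in\mathcal B$ with $P(B\mid\mathcal A)<\beta$. This holds, for instance, if $\mathcal B$ is conditionally atomless given $\mathcal A$.

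For such a set $B$, with $b:=P(B\mid\mathcal A)$, we have $-R(-1_B)\le b<ub=R(1_B)<1$ where $b>0$. Hence $R$ is nowhere entropic.

Suppose again that $R=R\circ R'$ through a sigma algebra $\mathcal G$ that is not a splice. Intersect the set $B$ in (7.1) with $A$ and with a suitable member of the partition, and replace $A$ by $\{P(B\mid\mathcal G)>0\}$. Then (7.1) still holds, $B\subset A$, and $b<\beta$. Put $s:=(1-ub)/(1-b)$, which takes values in $(l,u)$. The densities
$$q:=u1_B+s1_{B^c},\qquad q':=q+\min\{s-l,u-s\}\big(1_{A\setminus B}P(A^c\mid\mathcal A)-1_{A^c}P(A\setminus B\mid\mathcal A)\big)$$
are feasible. Moreover, $q>0$, and $\mathbb E[q'\mid\mathcal G]>\mathbb E[q\mid\mathcal G]$ on $A$.

For every $E\in\mathcal G$ we have $R(1_E(1_B-R'(1_B)))=0$, and so $\mathbb E[q1_E(1_B-R'(1_B))]\le0$. This means that $R'(1_B)\ge uP(B\mid\mathcal G)/\mathbb E[q\mid\mathcal G]$. Hence, where $b>0$,
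$$ub=R(R'(1_B))\ge\mathbb E[q'R'(1_B)\mid\mathcal A]\ge u\,\mathbb E\Big[1_B\frac{\mathbb E[q'\mid\mathcal G]}{\mathbb E[q\mid\mathcal G]}\,\Big|\,\mathcal A\Big]>ub.$$
This contradiction shows that $R$ is prime, and Theorem 6.1 applies to compositions of such mappings.

Some restriction on the branch probabilities is needed. If $l=0$ and all of them are at least $1/u$, then $R$ is the conditional maximum, which factors through every intermediate sigma algebra.

**Example 7.3.** Let $(\mathcal H_t)_{0\le t\le1}$ be the augmented filtration of a Brownian motion $W$, and let $\mathcal F=\mathcal H_1$. For $\kappa>0$, put $\rho(X):=\sup_a\mathbb E_{Q^a}X$. Here $a$ ranges over predictable processes with $|a|\le\kappa$, and $Q^a$ is the Girsanov measure with drift $a$. Assumption (S) holds with $Q=P$. Every $\mathcal H_\tau$ is admissible; see Chen and Epstein [5] and Delbaen [9].

The Cauchy–Schwarz inequality gives $Q^a(A)\ge e^{-\kappa^2}P(A)^2$, so $\rho$ is strictly monotone. If $\rho(X)+\rho(-X)=0$, then $\mathbb E_{Q^a}X$ does not depend on $a$. Write $X=\mathbb EX+\int Z\,dW$ and differentiate at $a=0$. We get $\mathbb E\int Z_ta_t\,dt=0$ for all $a$, so $X$ is constant.

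Thus Theorem 6.2 applies. In a Brownian filtration $\mathcal H_{\tau-}=\mathcal H_\tau$. Therefore the admissible sigma algebras are exactly the $\mathcal H_\tau$.

**Example 7.4.** Suppose that $\mathcal F$ is generated by two random vectors $\xi_1$ and $\xi_2$, and that either of them may be observed first. A risk function has a nested form for both orders exactly when $\sigma(\xi_1)$ and $\sigma(\xi_2)$ are admissible.

Let the joint law be equivalent to Lebesgue measure on a connected open set. A function measurable with respect to both sigma algebras is constant on every open box in this set, so $\mathcal M$ is trivial. The conditional laws are atomless, so $C=\Omega$ and $\mathcal J=\mathcal F$. By Theorem 5.1, both orders are possible if and only if $\rho$ is entropic.

The same conclusion can hold when the joint law is singular. Let $\xi$ be uniform on the circle, and put $\xi_1:=\cos\xi$ and $\xi_2:=\cos(\xi-1)$. Each observation leaves only two possible values of $\xi$, so again $C=\Omega$ and $\mathcal J=\mathcal F$. Sets in $\mathcal M$ are invariant under two reflections whose product is an ergodic rotation, so $\mathcal M$ is trivial. Consistency with these two families of binary choices already forces $\rho$ to be entropic on all of $\mathcal X$.
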